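# Deciding regular games in small space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Khoussainov and Xiao gave two ways of deciding regular games on bipartite arenas with $n$ vertices. Recursion takes factorial time and polynomial space, while dynamic programming takes single-exponential time and exponential space. We ask when the smaller time and the smaller space can be had together.

For Rabin, Streett and KL games they can. With $m$ edges and $k$ pairs, we decide these games in time $O(2^n\sqrt n\,(m+kn))$ with $O(n)$ words of work space. The reason is that every arena has a list of fewer than $2^n$ positional strategies containing an optimal strategy for every Rabin condition. Some arenas need lists of size $2^{n-o(n)}$. The method also solves stochastic Rabin games in single-exponential time and polynomial space.

For Muller, McNaughton and coloured Muller games we obtain time $r^{O(n)}$ in work space $2^{n/r}n^{O(1)}$, for $2\le r\le n$. For every nondecreasing unbounded $r$, time $r^{o(n)}$ in this space is impossible unless directed reachability on $N$ vertices can be decided in time $N^{o(\log N)}$ and space $N^{o(1)}$. Unconditionally, the winner of a Muller game on a balanced complete arena, as a function of the winning condition, has monotone circuits of size $O(n2^n)$ and monotone formula size $2^{\Theta(n\log n)}$.

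**Keywords.** Regular games, Rabin games, Muller games, polynomial space, time–space trade-offs.

## 1. Introduction

The synthesis of a reactive system is usually phrased as a game in which a controller and its environment move a token through a finite graph forever. Liang, Khoussainov and Xiao [14] study six classes of such games under the name *regular games*. They show that dynamic programming over subarenas lowers the dependence on the number $n$ of vertices from $n!$ to $2^n$. The price is a table with $2^n$ entries, which they point out as a limitation.

This paper asks whether that price must be paid. We remove the table for the three asymmetric classes. For the three symmetric classes, we show that removing it would substantially speed up Savitch's algorithm for directed reachability. We give the definitions first, and then compare the results with earlier work.

### 1.1. Arenas, regular games, and work space

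**Definition 1.1.** An **arena** $\mathcal A=(V_0,V_1,E)$ is a finite directed graph on the disjoint union $V=V_0\cup V_1$, with $E\subseteq (V_0\times V_1)\cup(V_1\times V_0)$, in which every vertex $v$ has a nonempty set $E(v)$ of successors. It is **complete** if the inclusion is an equality.

We write $n=|V|$, $n_0=|V_0|$ and $m=|E|$. Player $\sigma$ moves the token from the vertices of $V_\sigma$, and $\bar\sigma$ is the other player. A **play** is an infinite path $\rho$, and $\mathsf{Inf}(\rho)$ is the set of vertices that it visits infinitely often.

**Definition 1.2.** The **regular games** are the following.

1. A **Muller game** has a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$. Player $\sigma$ wins $\rho$ if $\mathsf{Inf}(\rho)\in\mathcal F_\sigma$.
2. A **McNaughton game** instead partitions $2^W$ for some $W\subseteq V$, and tests $\mathsf{Inf}(\rho)\cap W$.
3. A **coloured Muller game** has a surjection $c:V\to C$, partitions $2^C$, and tests $c(\mathsf{Inf}(\rho))$.
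4. A **Rabin game** has pairs $(U_1,R_1),\dots,(U_k,R_k)$ of subsets of $V$. Player 0 wins $\rho$ exactly when, for some $i$, the set $\mathsf{Inf}(\rho)$ meets $U_i$ and misses $R_i$.
5. A **Streett game** is a Rabin game with the roles of the players exchanged.
6. A **KL game** is a Rabin game whose pairs have the form $(\{u_i\},V\setminus S_i)$.

These games are determined [17, 22]. To **decide** a game $\mathcal G$ is to compute its winning regions $Win_0(\mathcal G)$ and $Win_1(\mathcal G)$. A player **fully wins** if his region contains every vertex.

A set $S\subseteq V$ is a **subarena** if it induces an arena. The game restricted to $S$ is $\mathcal G(S)$. The **attractor** $Attr_\sigma(T,S)$ consists of the vertices from which Player $\sigma$ can force a visit to $T$ in $\mathcal G(S)$. Its complement in $S$ is empty or a subarena.

All algorithms are deterministic. The input is read-only, and *space* means work space. A word has $O(\log|\mathcal G|)$ bits. The conditions in items 1–3 may be given as truth tables or as lists. Logarithms are binary.

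Savitch's algorithm [21] decides directed reachability on $N$ vertices in space $O(\log^2N)$ and time $N^{O(\log N)}$. The best space bound known in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$ [3]. We use the following assumption, which appears in work on dynamic programming over path decompositions [2, 19].

**Savitch Hypothesis.** No algorithm decides directed reachability on $N$ vertices in time $N^{o(\log N)}$ and space $N^{o(1)}$ simultaneously.

### 1.2. The results compared with known algorithms

**1: Rabin, Streett and KL games.** One line of algorithms uses polynomial space and time factorial in $k$, for instance $\tilde O(mn(k!)^{1+o(1)})$ in [16]; see [9] for later developments. A second line recurses on vertices and becomes single-exponential only by storing solved subproblems. It includes [14] and the recent analysis of Rabin's original algorithm by Di Stasio and Vardi [6]. Trying all positional strategies takes little space, but dense arenas can have $2^{\Theta(n\log n)}$ of them.

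| Algorithm | Time | Space in words |
|---|---|---|
| Recursion [14] | $O(n!\,n(m+kn))$ | $O(n^2)$ |
| Dynamic programming [14] | $O((kn+2^nm)n)$ | $O(2^nn)$ |
| Theorem 3.2 | $O(2^n\sqrt n\,(m+kn))$ | $O(n)$ |

To our knowledge, Theorem 3.2 is the first algorithm for Rabin games that is single-exponential in $n$ and uses polynomial space. The factorial algorithms remain faster for small $k$, and dynamic programming remains faster for large $k$. We also prove three related facts.

1. A win for Player 0 in a Rabin game has a certificate of $n-1$ bits, however many edges and pairs there are (Theorem 3.2).
2. Stochastic Rabin games can be solved in time $4^n|\mathcal G|^{O(1)}$ and polynomial space, on graphs that need not be bipartite (Theorem 3.3).
3. The algorithm tries a list of strategies that depends only on the arena. In the worst case, every such list has size at least $2^{n-o(n)}$ (Theorem 3.6).

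The algorithm joins two known ideas. The first is that positional strategies can be read off an order. This underlies progress measures [11], and our proof adapts a gadget of Ohlmann [18]. The second is that an acyclic orientation of a hypergraph is determined by its in-degrees, a fact from the theory of hypergraphic polytopes [4]. Kozachinskiy [12] used a different polyhedral method to solve bipartite discounted games in time $2^nn^{O(1)}$. Our lower bound on lists uses peeling [15] and the idea of spatial coupling [13], both from coding theory.

**2: Muller, McNaughton and coloured Muller games.** For these classes we determine the trade-off between time and subexponential space, up to a constant factor in the exponent, under the Savitch Hypothesis. In the table, $r=r(n)$ is nondecreasing and unbounded, with $2\le r\le n$.

| Space | Sufficient time | Impossible under the hypothesis (Theorem 4.5) |
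|---|---|---|
| $n^{O(1)}$ | $2^{O(n\log n)}$ [14, 17] | $2^{o(n\log n)}$ |
| $2^{n/r}n^{O(1)}$ | $r^{O(n)}$ (Theorem 4.2) | $r^{o(n)}$ |

In particular, the hypothesis excludes time $2^{O(n)}$ in space $2^{o(n)}$. For monotone computation we separate recursion from dynamic programming without any assumption (Theorem 4.7). The reduction combines the alternating traps of Grinshpun, Phalitnonkiat, Rubin and Tarfulea [8] with a write-once memory code in the style of Rivest and Shamir [20].

None of the results assumes the Exponential Time Hypothesis. This matters in view of the subexponential algorithms recently reported for bounded-width satisfiability; see [1].

## 2. The notion of ordered strategy and universal lists

This section isolates a small set of strategies that suffices for all Rabin conditions. The Degree Lemma shows that the set is small, and the Ordering Lemma shows that it suffices.

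**Definition 2.1.** A **positional strategy** of Player 0 is a map $f:V_0\to V_1$ with $f(x)\in E(x)$ for all $x$. Its **degree vector** is given by $d_f(y)=|f^{-1}(y)|$ for $y\in V_1$. The strategy is **ordered** if there is a linear order on $V_1$ such that $f(x)=\min E(x)$ for all $x\in V_0$.

**Lemma 2.2 (Degree Lemma).** *If $f$ is ordered and $g$ is any positional strategy with $d_g=d_f$, then $g=f$. Hence there are at most $\binom{n-1}{n_0}$ ordered strategies.*

*Proof.* Let $\mathrm{rk}(y)$ be the position of $y$ in an order defining $f$. Then $\mathrm{rk}(f(x))\le \mathrm{rk}(g(x))$ for every $x$. On the other hand,
$$\sum_{x}\mathrm{rk}(f(x))=\sum_y d_f(y)\,\mathrm{rk}(y)=\sum_x \mathrm{rk}(g(x)).$$
So equality holds for every $x$, and $g=f$. A degree vector consists of $n-n_0$ nonnegative integers with sum $n_0$. There are $\binom{n-1}{n_0}$ such vectors. ∎

We now extend $\mathcal A$ to an arena $\mathcal A^+$, used only in proofs. Add a vertex $y'$ of Player 1 for every $y\in V_1$. Add a vertex $[Z]$ of Player 0 for every nonempty $Z\subseteq V_1$. Keep the edges leaving $V_1$, and replace those leaving $V_0$ by
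$$x\to y'\quad (y\in E(x)),\qquad y'\to [Z]\quad (y\in Z),\qquad [Z]\to z\quad (z\in Z).$$
Thus Player 0 proposes $y$, Player 1 offers a set containing $y$, and Player 0 takes any member of that set. The **erasure** of a play of $\mathcal A^+$ is the infinite sequence obtained by deleting the new vertices.

**Lemma 2.3 (Ordering Lemma).** *For every positional strategy $f^+$ of Player 0 in $\mathcal A^+$ there is an ordered strategy $f$ in $\mathcal A$ with the following property. For each $x\in V_0$, some path $x,\,y',\,[Z],\,f(x)$ of $\mathcal A^+$ is consistent with $f^+$.*

*Proof.* Put $Z_1=V_1$. While $Z_i$ is nonempty, put $y_i=f^+([Z_i])$ and $Z_{i+1}=Z_i\setminus\{y_i\}$. Let $f$ be defined by the order $y_1<y_2<\cdots$.

Fix $x$, and write $f^+(x)=y_j'$ and $f(x)=y_i$. Since $y_j\in E(x)$, we have $i\le j$, and therefore $y_j\in Z_i$. The path $x,\,y_j',\,[Z_i],\,y_i$ is as required. ∎

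**Definition 2.4.** A list of positional strategies is **universal** for $\mathcal A$ if, for every Rabin game $\mathcal G$ on $\mathcal A$ and every $v\in Win_0(\mathcal G)$, some member of the list wins from $v$.

**Theorem 2.5.** *In every Rabin game, some ordered strategy wins from all of $Win_0$. Hence every arena has a universal list of size at most $\binom{n-1}{n_0}$.*

*Proof.* Let $\mathcal G^+$ be the Rabin game on $\mathcal A^+$ with the same pairs as $\mathcal G$. The winner of a play depends only on its erasure. Player 0 can imitate any strategy of $\mathcal G$ by always taking the vertex he proposed. Thus $Win_0(\mathcal G)\subseteq Win_0(\mathcal G^+)$.

In a Rabin game, Player 0 has a single positional strategy that wins from his entire region [11, 22]. Take such a strategy $f^+$ for $\mathcal G^+$, and let $f$ be given by Lemma 2.3. Every play consistent with $f$ is the erasure of a play consistent with $f^+$ from the same vertex. So $f$ wins from all of $Win_0(\mathcal G)$. The size bound is Lemma 2.2. ∎

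## 3. Polynomial space algorithms for Rabin, Streett and KL games

By the Degree Lemma we never have to search for an order. We enumerate degree vectors and recover each strategy by bipartite matching. In Figure 1, $W(g)$ is the set of vertices from which $g$ wins.

```
Input:  a Rabin game G
Output: Win_0(G), Win_1(G), and a strategy that wins from Win_0(G)

f ← any positional strategy
for each vector d of nonnegative integers, indexed by V_1, with sum n_0 do
    if some positional strategy has degree vector d then
        g ← any such strategy
        if |W(g)| > |W(f)| then f ← g
return W(f), V \ W(f), f
```
*Figure 1. The algorithm for Rabin games.*

**Lemma 3.1.** *One iteration of the loop takes time $O(n(m+kn))$ and $O(n)$ words of space.*

*Proof.* Finding $g$ means assigning every $x\in V_0$ to a successor, where $y$ has capacity $d(y)$. The capacities sum to $n_0$, so any such assignment has degree vector $d$. At most $n_0$ searches for augmenting paths find an assignment or show that none exists. This takes time $O(nm)$ and $O(n)$ words.

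To compute $W(g)$ we use the procedure of Emerson and Lei [7]. Let $H$ be the arena with only the edges $(x,g(x))$ retained at the vertices $x\in V_0$. Call $S$ *bad* if $H[S]$ is strongly connected and has an edge, and $S$ meets $R_i$ whenever it meets $U_i$. Then $v\notin W(g)$ exactly when $v$ reaches a bad set in $H$.

Start with $T=V$ and repeat the following round. Compute the strongly connected components of $H[T]$. Delete the vertices that lie on no cycle. For each $i$, also delete the vertices of $U_i$ whose component misses $R_i$.

A bad subset of $T$ lies within one component, so none of its vertices is ever deleted. When a round deletes nothing, every component is bad. Hence $W(g)$ is the set of vertices that cannot reach the final $T$. There are at most $n+1$ rounds, each taking time $O(m+kn)$ and $O(n)$ words. The final reachability computation takes at most $n$ passes over the edges. ∎

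**Theorem 3.2.** *Rabin, Streett and KL games with $k$ pairs can be decided in time*
$$O\!\left(\tbinom{n-1}{n_0}\,n(m+kn)\right)\subseteq O\!\left(2^n\sqrt n\,(m+kn)\right)$$
*and $O(n)$ words of space. Here $n_0$ counts the vertices of the player with the Rabin objective, and the algorithm also returns a winning strategy for that player. Membership in his winning region has certificates of $n-1$ bits that can be checked in polynomial time.*

*Proof.* It suffices to treat Rabin games. Every $W(g)$ is contained in $Win_0$. By Theorem 2.5, equality holds for some ordered strategy. When the loop reaches its degree vector, Lemma 2.2 forces $g$ to be that strategy. So the algorithm is correct.

The vectors $d$ correspond to binary strings of length $n-1$ with $n_0$ ones. These can be enumerated in $O(n)$ time each, and there are $O(2^n/\sqrt n)$ of them. Lemma 3.1 now gives the bounds. The same strings are the certificates: the verifier recovers $g$ and tests whether $v\in W(g)$. ∎

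### 3.1. Application to stochastic games

A **stochastic Rabin game** is played on a finite directed graph without dead ends, not necessarily bipartite. Each vertex belongs to Player 0, to Player 1, or to chance. A chance vertex has a rational probability distribution on its successors. The **value** of a vertex is the largest probability of winning that Player 0 can guarantee from it.

We use two known facts [5]. First, Player 0 has a positional strategy that is optimal from every vertex, and restricting both players to deterministic strategies does not change the values. Second, the probabilities guaranteed by a given positional strategy can be computed in polynomial time, by solving a Markov decision process with a Streett objective.

**Theorem 3.3.** *The values and an optimal strategy of Player 0 in a stochastic Rabin game with $n$ vertices can be computed in time $4^n|\mathcal G|^{O(1)}$ and polynomial space. If no edge has both ends in $V_0$, the time is $2^n|\mathcal G|^{O(1)}$.*

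*Proof.* Let $Y$ be the set of successors of vertices in $V_0$. Use $Y$ in place of $V_1$ to define ordered strategies, degree vectors and the new vertices of $\mathcal G^+$. Keep all edges that do not leave $V_0$. The proofs of Lemmas 2.2 and 2.3 still apply, with at most $2^{n_0+|Y|}$ degree vectors.

Suppose Player 0 follows an optimal strategy of $\mathcal G$ in $\mathcal G^+$, always taking the vertex he proposed. Any opposing strategy then induces a strategy in $\mathcal G$ with the same distribution of erased plays. So the values of the original vertices are at least as large in $\mathcal G^+$ as in $\mathcal G$.

Take an optimal positional strategy $f^+$ in $\mathcal G^+$, and let $f$ be given by Lemma 2.3. Any strategy of Player 1 against $f$ lifts to a strategy against $f^+$: after a visit to $x\in V_0$, he offers the set $Z$ that the lemma provides for $x$. The distribution of erased plays is again unchanged. Thus $f$ guarantees at least what $f^+$ does, and so $f$ is optimal in $\mathcal G$.

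Enumerate the degree vectors, recover a strategy from each feasible one, and evaluate it. Keep the strategy with the largest sum of guaranteed probabilities. Finally, $n_0+|Y|\le 2n$ always, and $n_0+|Y|\le n$ when $Y\cap V_0=\emptyset$. ∎

### 3.2. The size of universal lists

We show that the base 2 in Theorem 2.5 cannot be lowered. The first lemma reduces this to counting ordered strategies.

**Lemma 3.4.** *If $V_1\times V_0\subseteq E$, then every universal list contains every ordered strategy.*

*Proof.* Let $f$ be defined by the order $<$. For each $x\in V_0$ take the Rabin pair $(\{x\},\{y: y>f(x)\})$. In a play consistent with $f$, choose $x\in V_0$ with $f(x)$ largest among the vertices of $V_0$ visited infinitely often. The pair of $x$ is satisfied. Hence $f$ wins everywhere.

If $g\ne f$ is positional, then $g(x)>f(x)$ for some $x$. Player 1 always moves to $x$. The infinity set is $\{x,g(x)\}$, which satisfies no pair. So $g$ loses everywhere. ∎

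**Lemma 3.5.** *For every $\varepsilon\in(0,1/4)$ there is an integer $L$ with the following property. For all sufficiently large multiples $\nu$ of $L$, some arena with $2\nu+1$ vertices and $V_1\times V_0\subseteq E$ has at least*
$$\frac{4^\nu}{3}\binom{\nu+\lfloor4\varepsilon\nu\rfloor}{\nu}^{-1}$$
*ordered strategies.*

*Proof.* We construct a random graph in which a random vector is likely to be close to the degree vector of an ordered strategy.

*The construction.* Put $\lambda=(1+\varepsilon)/(2+\varepsilon)$, and fix $\eta>0$ with $e^\eta<1+\varepsilon$. Split two sets $X,Y$ of size $\nu$ into equal layers $X_1,\dots,X_L$ and $Y_1,\dots,Y_L$. For $j\le i$, join each $x\in X_j$ to each $y\in Y_i$ independently with probability $\eta L/\nu$. Give each $y\in Y$ an independent threshold $\tau_y$ with
$$\Pr(\tau_y=a)=(1-\lambda)\lambda^a\qquad(a=0,1,\dots).$$
Its mean is $\lambda/(1-\lambda)=1+\varepsilon$.

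Initially all of $X$ is uncovered. While some unselected $y$ has at most $\tau_y$ uncovered neighbours, select the first such $y$ and cover its neighbours. Let $S$ be the set that remains uncovered. Every $y$ with a neighbour in $S$ is unselected, so it has more than $\tau_y$ neighbours in $S$.

*The set $S$ is small.* We claim that $\mathbb E|S|\le\varepsilon\nu$ for suitable $L$ and all large $\nu$.

Consider a tree rooted at an $X$-vertex. Call every $X$-vertex *$0$-blocked*. Call it *$(s+1)$-blocked* if each of its children $y$ has at least $\tau_y$ children that are $s$-blocked. Suppose $x\in S$ and the ball of radius $2s$ around $x$ is a tree. Then $x$ is $s$-blocked. This follows by induction from the boundary of the ball, since a child $y$ of a vertex in $S$ has at least $\tau_y$ children in $S$.

Fix $L$ and $s$, and let $\nu\to\infty$. The ball has bounded expected size, its binomial offspring numbers tend to Poisson variables, and its probability of containing a cycle tends to zero. Its distribution therefore converges to that of the following random tree. A vertex of $X_j$ has $\mathrm{Poisson}(\eta)$ children in each $Y_i$ with $i\ge j$. A vertex of $Y_i$ has $\mathrm{Poisson}(\eta)$ children in each $X_j$ with $j\le i$. All these numbers are independent.

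Let $\xi_j^{(s)}$ be the probability that a root in $X_j$ is $s$-blocked in this tree. The number of $s$-blocked children of a vertex of $Y_i$ is Poisson with mean $u_i^{(s)}=\eta\sum_{j\le i}\xi_j^{(s)}$. For an independent Poisson variable $J$ of mean $u$,
$$\Pr(J<\tau_y)=\mathbb E\,\lambda^{J+1}=\lambda e^{-(1-\lambda)u}=:\varphi(u).$$
Consequently $\xi_j^{(s+1)}=\exp\big(-\eta\sum_{i\ge j}\varphi(u_i^{(s)})\big)$. This recursion is monotone and starts at 1, so it decreases to a limit satisfying
$$u_i=\eta\sum_{j\le i}\xi_j,\qquad \xi_j=\exp\Big(-\eta\sum_{i\ge j}\varphi(u_i)\Big).$$

Put $u_0=0$ and $\xi_{L+1}=1$. For $1\le j\le L$ we have $\xi_{j+1}=\xi_je^{\eta\varphi(u_j)}$ and $u_j-u_{j-1}=\eta\xi_j\le\eta$. Hence
$$\xi_{j+1}-\xi_j\ \ge\ (u_j-u_{j-1})\,\varphi(u_j)\ \ge\ e^{-\eta}\int_{u_{j-1}}^{u_j}\varphi(u)\,du .$$
Summing over $j$ gives
$$1\ \ge\ e^{-\eta}(1+\varepsilon)\big(1-e^{-(1-\lambda)u_L}\big).$$
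Since $e^{-\eta}(1+\varepsilon)>1$, this bounds $u_L$ independently of $L$. The average of the $\xi_j$ is $u_L/(\eta L)$, which is below $\varepsilon/2$ for large $L$. Fix such an $L$, then take $s$ large, and finally take $\nu$ large. The claim follows.

*Counting.* By Markov's inequality, $|S|\le2\varepsilon\nu$ with probability at least $1/2$. By the law of large numbers, $\nu\le\sum_y\tau_y\le(1+2\varepsilon)\nu$ with probability tending to 1. We can therefore fix a graph for which both events hold with probability at least $1/3$ over $\tau$. Call these vectors $\tau$ *good*. Each has probability at most $((1-\lambda)\lambda)^\nu\le4^{-\nu}$. So there are at least $4^\nu/3$ good vectors.

Let $V_0=X$ and $V_1=Y\cup\{y^*\}$. Direct the edges of the graph from $X$ to $Y$. Add all edges from $X$ to $y^*$ and all edges from $V_1$ to $X$.

For a good $\tau$, order $V_1$ by listing the selected vertices in order of selection, then $y^*$, then the rest. The resulting strategy $f$ satisfies $d_f(y)\le\tau_y$ on $Y$, and $\sum_{y\in Y}d_f(y)=\nu-|S|$. Thus $\tau-d_f|_Y$ is a nonnegative integer vector with sum at most $4\varepsilon\nu$. Each $f$ therefore arises from at most $\binom{\nu+\lfloor4\varepsilon\nu\rfloor}{\nu}$ good vectors. ∎

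**Theorem 3.6.** *The maximum, over arenas with $n$ vertices, of the size of a smallest universal list is $2^{n-o(n)}$.*

*Proof.* The upper bound is Theorem 2.5. For the lower bound, combine Lemmas 3.4 and 3.5. The binomial coefficient in Lemma 3.5 is $2^{O(\varepsilon\log(1/\varepsilon))\nu}$, and $\varepsilon$ is arbitrary. To reach exactly $n$ vertices, add fewer than $2L$ vertices to $V_1$, with edges to all of $V_0$ and no incoming edges. ∎

## 4. The time–space trade-off for Muller games

We first give an algorithm for every space bound. We then encode directed reachability in Muller games and derive the lower bounds. Both parts use the classical recursion [17, 22], in the form given in [14, Section 2]. By convention, both players fully win the empty game.

**Lemma 4.1.** *Let $S\in\mathcal F_\sigma$ be a subarena of a Muller game. For $v\in S$ put $S_v=S\setminus Attr_\sigma(\{v\},S)$.*

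1. *If Player $\sigma$ fully wins every $\mathcal G(S_v)$, then he fully wins $\mathcal G(S)$.*
2. *If $T=Win_{\bar\sigma}(\mathcal G(S_v))$ is nonempty, then $Win_\sigma(\mathcal G(S))=Win_\sigma(\mathcal G(S\setminus Attr_{\bar\sigma}(T,S)))$.*

### 4.1. An algorithm for every space bound

Lemma 4.1 computes the winning regions of $S$ from those of at most $n+1$ proper subsets. The algorithm in Figure 2 stores the answers for the subsets close to $S$ and recomputes all others.

```
Global:   a Muller game G and an integer h ≥ 1
Function: Solve(S), returning the winning regions of G(S)

if S is empty then return (∅, ∅)
for each nonempty subarena S' ⊆ S with |S \ S'| < h, by increasing size, do
    compute the winning regions of G(S') by Lemma 4.1 and store them;
    whenever the regions of a nonempty smaller set S'' are needed:
        if |S \ S''| < h then read them from the table
        else call Solve(S'')
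discard the table and return the regions of G(S)
```
*Figure 2. Recursion with local tables.*

**Theorem 4.2.** *Given an integer $r$ with $2\le r\le n$, Muller, McNaughton and coloured Muller games can be decided in time $r^{O(n)}$ and space $2^{n/r}n^{O(1)}$.*

*Proof.* Each of these games is a Muller game whose condition can be tested in time $2^{O(n)}$ and space $n^{O(1)}$. Put $R=\max(r,8)$ and $h=\max(1,\lfloor n/R^2\rfloor)$, so that $n/h\le2R^2$. Run $\mathrm{Solve}(V)$. Correctness follows from Lemma 4.1.

A table has at most $B=\sum_{i<h}\binom ni\le(en/h)^h$ entries. If $h=1$, then $B=1$. Otherwise $h\le n/R^2$, and
$$B\le(eR^2)^{n/R^2}\le2^{n/R},$$
because $eR^2\le2^R$ for $R\ge8$. Each recursive call removes at least $h$ vertices, so the depth is at most $n/h$. This gives the space bound.

An invocation makes at most $(n+1)B$ calls. Since $n+1\le(1+n/h)^h$, this number is $r^{O(h)}$. Hence there are $r^{O(n)}$ invocations, each doing $2^{O(n)}$ work of its own. ∎

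### 4.2. Muller games on complete arenas

In a complete arena, a nonempty set is a subarena exactly when it meets both $V_0$ and $V_1$. Let $S\in\mathcal F_\sigma$ be such a set. A **reply** to $S$ is a subarena $S'\in\mathcal F_{\bar\sigma}$ obtained from $S$ by deleting vertices of $V_\sigma$ only. The next lemma is a special case of the characterisation by alternating traps in [8]. We include a proof.

**Lemma 4.3.** *Let $S\in\mathcal F_\sigma$ be a nonempty subarena of a complete arena. One of the players fully wins $\mathcal G(S)$. That player is $\bar\sigma$ if and only if $\bar\sigma$ fully wins $\mathcal G(S')$ for some reply $S'$ to $S$.*

*Proof.* Each player decides which of his opponent's vertices are visited. This gives the following observation, valid for either player.

> (∗) If a player fully wins a subarena obtained from $S$ by deleting only his opponent's vertices, then he fully wins $\mathcal G(S)$.

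Indeed, he moves into that subarena, and the opponent cannot leave it. In particular, if $\bar\sigma$ fully wins some reply, then he fully wins $\mathcal G(S)$.

Now suppose that $\bar\sigma$ fully wins no reply. We show, by induction on $|S|$, that $\sigma$ fully wins $\mathcal G(S)$. By completeness, the set $S_v$ of Lemma 4.1 is empty unless $v\in V_\sigma$ and $|S\cap V_\sigma|\ge2$. In that case $S_v=S\setminus\{v\}$.

Assume that $\bar\sigma$ fully wins such a game $\mathcal G(S\setminus\{v\})$. Then $S\setminus\{v\}$ is not a reply, so it belongs to $\mathcal F_\sigma$. By induction, $\bar\sigma$ fully wins a reply to $S\setminus\{v\}$. That set is also a reply to $S$, a contradiction. By induction, then, $\sigma$ fully wins every $\mathcal G(S_v)$, and Lemma 4.1 applies. ∎

So the Muller game has the same winner as the finite **reply game**. This game starts at $V$, the players take turns replying to the current set, and a player with no reply loses.

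### 4.3. Reachability Lemma

We use the deleted vertices as a write-once memory. A block of $O(t)$ vertices will hold a value of about $\log t$ bits and allow it to be rewritten $t$ times. A game with $n$ vertices can then carry a dialogue of $\Omega(n\log t)$ bits. The dialogue we need is the halving of a path in Savitch's algorithm.

**Lemma 4.4 (Reachability Lemma).** *Let $3\le t\le\ell$ be integers, and let $n\ge128\,t\ell/\log t$ be even. Let $D$ be a directed graph on $\{0,1\}^\ell$ with a loop at every vertex, and let $a,b$ be vertices of $D$. There is a Muller game on the complete arena with $n/2$ vertices on each side such that:*

1. *Player 0 fully wins if and only if $\mathrm{dist}_D(a,b)\le2^t$.*
2. *For each $S$, the truth value of "$S\in\mathcal F_0$" is either a constant or one entry of the adjacency matrix of $D$. The constant, or the address of the entry, can be computed from $S,a,b,t$ in time $n^{O(1)}$.*

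*Proof.* *Registers.* Put
$$\beta=\lceil\log t\rceil+3,\qquad Q=2^\beta,\qquad \gamma=\lceil3\ell/\beta\rceil,\qquad w=2\gamma .$$
Then $8t\le Q<16t$ and $\gamma\le4\ell/\log t$, so $\gamma Q\le n/2$. On each side choose $\gamma$ disjoint blocks of $Q$ vertices, and identify each block with $\mathbb Z_Q$.

Call the vertices outside $S$ *deleted*. The value of a block is the sum of its deleted vertices modulo $Q$. The block values on one side form a string of $\gamma\beta\ge3\ell$ bits. The string on $V_1$ is Player 0's register, and the string on $V_0$ is Player 1's register.

Call a move *economical* if it deletes exactly two vertices from each block on one side, and nothing else. A player whose previous moves were all economical, and number at most $t$, can write any string with one more economical move. To see this, suppose he must add $\delta$ to a block. He needs distinct undeleted elements $x$ and $\delta-x$. At most $4t$ choices of $x$ involve a deleted element, and at most two satisfy $2x=\delta$. Since $4t+2<Q$, a choice remains. Since $2t+2<Q$, the move does not empty his side.

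*The winning condition.* For a set $S$, let $p=|V_1\setminus S|$ and $q=|V_0\setminus S|$. Read the first $3\ell$ bits of Player 0's register as a triple $(a_0,c_0,b_0)$ of vertices of $D$. Read the first $2\ell$ bits of Player 1's register as a pair $(a_1,b_1)$, except that $(a_1,b_1)=(a,b)$ when $q=0$. For $0\le j\le t$, define two kinds of sets.

- $S$ is a **challenge of round $j$** if $p=q=jw$, and either $j=0$ or $(a_1,b_1)\in\{(a_0,c_0),(c_0,b_0)\}$.
- $S$ is an **answer of round $j$** if $p=(j+1)w$, $q=jw$, and one of the following holds: $j<t$ and $(a_0,b_0)=(a_1,b_1)$; or $j=t$ and $(a_1,b_1)$ is an edge of $D$.

Put $S$ in $\mathcal F_0$ in exactly these three cases:

- $w$ does not divide $q$;
- $w$ divides $q$, $p>q$, and $S$ is an answer;
- $w$ divides $q$, $p\le q$, and $S$ is not a challenge.

Part 2 is immediate from this definition.

*The replies.* Challenges lie in $\mathcal F_1$ and answers lie in $\mathcal F_0$. The set $V$ is a challenge of round 0.

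From a challenge of round $j$, Player 0 increases $p$ and leaves $q=jw$ unchanged. The new set lies in $\mathcal F_0$ exactly when it is an answer of round $j$.

From an answer of round $j$, Player 1 increases $q$ and leaves $p=(j+1)w$ unchanged. To reach $\mathcal F_1$ he must make $q$ a multiple of $w$, which forces $q\ge p$. So the new set lies in $\mathcal F_1$ exactly when it is a challenge of round $j+1$. In particular, an answer of round $t$ has no reply.

Neither player can delete vertices from the other's register. Each can therefore play economically whatever the other does.

*The winner.* Suppose $\mathrm{dist}_D(a,b)\le2^t$. Player 0 plays economically and maintains $\mathrm{dist}_D(a_1,b_1)\le2^{t-j}$ at the challenge of round $j$. For $j<t$ he writes $(a_1,c,b_1)$, where $\mathrm{dist}_D(a_1,c)$ and $\mathrm{dist}_D(c,b_1)$ are both at most $2^{t-j-1}$. Every reply preserves the invariant. In round $t$ the pair $(a_1,b_1)$ is an edge, so any economical move is an answer. Player 0 wins the reply game.

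Suppose $\mathrm{dist}_D(a,b)>2^t$. Player 1 plays economically and maintains $\mathrm{dist}_D(a_1,b_1)>2^{t-j}$. After an answer of round $j<t$, one of the pairs $(a_0,c_0)$ and $(c_0,b_0)$ has distance greater than $2^{t-j-1}$, and he writes that pair. In round $t$ the pair is not an edge, so Player 0 has no reply.

Part 1 now follows from Lemma 4.3. ∎

### 4.4. Optimality of the trade-off

**Theorem 4.5.** *Assume the Savitch Hypothesis. Let $r$ be a nondecreasing unbounded integer function with $2\le r(n)\le n$. No algorithm decides Muller games in time $r(n)^{o(n)}$ and space $2^{n/r(n)}n^{O(1)}$, even on complete arenas. In particular:*

1. *no algorithm uses time $2^{o(n\log n)}$ and space $n^{O(1)}$;*
2. *no algorithm uses time $2^{O(n)}$ and space $2^{o(n)}$.*

*The same holds for McNaughton games and coloured Muller games.*

*Proof.* Suppose that an algorithm $M$ has these bounds, and let $T(n)=r(n)^{o(n)}$ bound its time. We may assume that $M$ reads a truth table. Indeed, any symbol of a list representation can be recomputed from the table in time $2^{O(n)}=r(n)^{o(n)}$ and polynomial space.

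Let $D_0$ be a directed graph. By padding and adding loops, assume that it has $N=2^\ell$ vertices and a loop at each.

*A family of reachability algorithms.* For $3\le t\le\ell$, let $n(t)$ be the least even integer that is at least $128\,t\ell/\log t$. This function is nondecreasing in $t$, and $\ell\le n(t)=O(\ell^2)$.

Let $D_{i+1}$ have an edge $(a,b)$ exactly when $\mathrm{dist}_{D_i}(a,b)\le2^t$. Then $D_{\lceil\ell/t\rceil}$ is the reachability relation of $D_0$. Procedure $P_t$ tests an edge of $D_{i+1}$ by running $M$ on the game of Lemma 4.4 for $D_i$, with $n=n(t)$. The game is never stored. Each input bit requested by $M$ is computed with at most one recursive edge test in $D_i$. Thus $P_t$ decides reachability within
$$\text{time }\big(T(n)\,\ell\big)^{O(\ell/t)}N^{O(1)}\qquad\text{and space }2^{n/r(n)}\ell^{O(1)}. \tag{1}$$

*Choosing $t$.* Let $\ell$ be large, and take the largest $t\in[3,\ell]$ with $t\le r(n(t))$. The value $r(\ell)$ satisfies this inequality. So $t$ exists and tends to infinity with $\ell$.

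Write $n=n(t)$. If $t<\ell$, then $r(n)\le r(n(t+1))\le t$ by maximality. If $t=\ell$, then $r(n)\le n=O(t^2)$. In both cases $\log r(n)=O(\log t)$. Therefore
$$\log T(n)=o(n\log t)=o(t\ell),\qquad \frac n{r(n)}\le\frac nt=O\!\left(\frac{\ell}{\log t}\right)=o(\ell).$$
By (1), $P_t$ runs in time $2^{o(\ell^2)}$ and space $2^{o(\ell)}$.

We need not compute this $t$. For $B=1,2,\dots$, run each $P_t$ in turn with time limit $2^{B\ell}$ and space limit $2^B$, and return the first answer obtained. Every answer is correct, and one appears for some $B=o(\ell)$. The resulting algorithm has time $N^{o(\log N)}$ and space $N^{o(1)}$, contrary to the hypothesis.

For item 1, take $r(n)=n$. For item 2, any bound $2^{o(n)}$ is eventually at most $2^{n/r(n)}$ for a sufficiently slowly growing $r$, and $2^{O(n)}=r(n)^{o(n)}$. Finally, a Muller game is a McNaughton game with $W=V$, and a coloured Muller game with $C=V$. ∎

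### 4.5. Applications to succinct conditions and monotone formulas

The obstacle does not come from the exponential length of the input. In an **Emerson–Lei game**, the Muller condition is a Boolean formula $\psi$ over the atoms "$v\in\mathsf{Inf}(\rho)$".

**Corollary 4.6.** *Suppose Emerson–Lei games can be decided in time $2^{o(n\log n)}|\psi|^{O(1)}$ and polynomial space. Then every language in nondeterministic linear space can be decided deterministically in time $2^{o(s^2)}$ and polynomial space, where $s$ is the input length.*

*Proof.* Take a machine with a unique accepting configuration. Let $D$ be its configuration graph on the given input, with loops added and with configurations encoded by $\ell=\Theta(s)$ bits. Apply Lemma 4.4 with $t=\ell$ and $n=O(\ell^2/\log\ell)$.

Membership in $\mathcal F_0$ is a composition of constantly many stages of counting, iterated addition, comparison, and testing one machine step. Each stage has circuits of bounded fan-in and depth $O(\log\ell)$ that can be constructed in polynomial time. Unfolding them gives a formula $\psi$ of polynomial size. Since $n\log n=O(s^2)$, the claim follows. ∎

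We end with an unconditional form of the separation. Fix the complete arena with $n/2$ vertices on each side. For $S\subseteq V$, let the variable $z_S$ state that $S\in\mathcal F_0$. Let $\mathrm{MULLER}_n$ be the Boolean function of these $2^n$ variables which states that Player 0 fully wins. A circuit can reuse the answer to a subproblem, as dynamic programming does. A formula has to recompute it.

**Theorem 4.7.** *For even $n$, the function $\mathrm{MULLER}_n$ has monotone circuits of size $O(n2^n)$. Its smallest monotone formulas have size $2^{\Theta(n\log n)}$.*

*Proof.* For a nonempty subarena $S$, let $\omega_S$ state that Player 0 fully wins $\mathcal G(S)$. We claim that
$$\omega_S=\bigvee_{y\in S\cap V_1}\omega_{S\setminus\{y\}}\ \vee\ \Big(z_S\wedge\bigwedge_{x\in S\cap V_0}\omega_{S\setminus\{x\}}\Big), \tag{2}$$
where only deletions that leave a subarena are included.

The first term implies $\omega_S$ by (∗), and the second implies it by Lemma 4.1. Conversely, assume $\omega_S$. By Lemma 4.3 and (∗) applied to Player 1, every $\omega_{S\setminus\{x\}}$ is true. If $z_S$ is true, the second term therefore holds. If $z_S$ and the first term were both false, Player 1 would fully win $\mathcal G(S)$ by Lemmas 4.3 and 4.1. This proves (2).

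Equation (2) gives a monotone circuit of size $O(n2^n)$. It unfolds to a monotone formula of size $O(n!)$.

For the lower bound, choose the largest $\ell$ with $128\,\ell^2/\log\ell\le n$. Then $\ell^2=\Omega(n\log n)$. By Lemma 4.4 with $t=\ell$, substituting constants and unnegated edge variables turns $\mathrm{MULLER}_n$ into reachability between two fixed vertices of a directed graph on $2^\ell$ vertices. Karchmer and Wigderson [10] proved that monotone formulas for $s$–$t$ connectivity on $N$ vertices have size $N^{\Omega(\log N)}$, already for undirected graphs. Hence every monotone formula for $\mathrm{MULLER}_n$ has size $2^{\Omega(\ell^2)}=2^{\Omega(n\log n)}$. ∎

## 5. Conclusion

All six classes of regular games can be decided in single-exponential time [14], but they differ once space is counted. Rabin, Streett and KL games need only $O(n)$ words. Under the Savitch Hypothesis, the other three classes cannot keep single-exponential time in subexponential space.

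Several questions remain. Can Rabin games be decided in polynomial space and time $(2-\varepsilon)^n|\mathcal G|^{O(1)}$? By Theorem 3.6, such an algorithm cannot simply try a list of strategies determined by the arena. Can the base 4 in Theorem 3.3 be lowered to 2 on all graphs? Finally, our hard Muller games have $\Theta(n^2)$ edges, and we do not know whether the same trade-off holds on arenas of bounded degree.
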